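\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\ev}[1]{\langle #1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\begin{document}
\title{A Short Proof of the Compatibility Bound\\
for Learning from Quantum Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A classical learner can test every hypothesis on the same data, while a
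quantum learner disturbs its data by testing. Heidari, Padakandla and
Szpankowski accounted for this with a sample complexity bound that depends
on how a finite class of measurements splits into \textit{compatible}
subclasses. Their proof passes through an operator Chernoff bound and
uniform convergence of the empirical loss. We give a self-contained proof
that uses neither of these, nor Hoeffding's lemma. It takes the trace of one
inequality between commuting operators and applies the
arithmetic--geometric mean inequality twice. The argument lowers the leading
constant from $8$ to $2$. It also shows that the original bound is attained
by a single learner that knows neither the target accuracy nor the
confidence.
\end{abstract}

\section{Introduction}
One of the first lessons of statistical learning is that a finite hypothesis
class can be learned from logarithmically many samples \cite{SB14}. The usual
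argument evaluates all hypotheses on one training set. When the samples are
quantum states and the hypotheses are measurements, this step is no longer
available.

Consider, for instance, a source of labeled photons and a library of
polarization tests, each of which guesses the label. Tests in the same basis
can share a photon, but tests in different bases cannot. How many photons
are needed to pick a test that is, with probability $1-\delta$, within
$\epsilon$ of the best one?

Heidari, Padakandla and Szpankowski \cite{HPS21} formalized such questions in
a quantum probably approximately correct (QPAC) model. Their main result
\cite[Theorem 2]{HPS21} is that a finite class $\cC$ of sharp measurements
can be learned from
\begin{equation}\label{eq:HPS}
N(\epsilon,\delta):=\min\sum_{r=1}^m
\Big\lceil\frac{8}{\epsilon^2}\log\frac{2m|\cC_r|}{\delta}\Big\rceil
\end{equation}
samples. The minimum runs over all ways of splitting $\cC$ into compatible
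subclasses $\cC_1,\dots,\cC_m$.

Later work falls into two groups. The first measures the samples one at a
time. It treats infinite classes \cite{PM22,MP24} and gives bounds in terms
of the shadow norm \cite{HS24}. Both \cite{MP24} and \cite{HS24} quote
\eqref{eq:HPS} from \cite{HPS21}. The second group uses entangled
measurements, which can be strictly more efficient \cite{DM26}. In
particular, dimension-free shadow tomography \cite{JHL26,GPSTW26} estimates
all the risks from $O(\epsilon^{-2}\log^2|\cC|)$ samples at constant
confidence. This is far better than \eqref{eq:HPS} for highly incompatible
classes, but it does not recover \eqref{eq:HPS} when $m$ is small.

The proof in \cite{HPS21} analyzes quantum empirical risk minimization
(QERM). It derives a two-sided tail bound from the Ahlswede--Winter
inequality \cite{AW02}, deduces uniform convergence within each subclass and
then across subclasses, and converts estimation error into excess risk. The
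simplest variant known to us substitutes Hoeffding's inequality \cite{Hoe63}
in the first step, as in the textbook proof \cite[Ch.~4]{SB14}. Its analytic
work then lies in Hoeffding's lemma, a second-order estimate of the
logarithm of a moment generating function.

We keep the QERM rule and shorten its analysis in three ways.

First, each predictor is represented by one observable, and the learner is
the joint measurement of commuting averages of these observables. The
loss-valued measurements of \cite{HPS21} and their products need not be
constructed.

Second, we never show that an empirical loss is close to the true risk. If a
bad predictor beats the best one, then for \textit{any} threshold one of the
two lies on the wrong side of it. This single inequality replaces uniform
convergence and the conversion to excess risk.

Third, and this is the main saving, we leave the threshold free. Placing it
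at distance $\epsilon/2$ from the optimal risk forces one to bound two
centered exponential moments separately, which is the job of Hoeffding's
lemma. With a free threshold only the \textit{product} of the two moments
matters. The product is controlled by the sum, and for the sum a linear
bound suffices, because the unknown optimal risk cancels.

The ingredients have classical origins. Exponential moments with a threshold
that balances two errors go back to Chernoff \cite{Che52}. Bounding an
exponential by its chord is the elementary first step of \cite{Hoe63}, and
our constants $q$ and $c$ below are those of the analysis of AdaBoost
\cite{SS99}. One-sided comparison with the best candidate is standard in
best-arm identification \cite{EMM06}, where the constant $2$ is also known
\cite{HKS20}. Our contribution is to combine them into a proof of
\eqref{eq:HPS} that imports no concentration result, and to remove the
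learner's dependence on $\epsilon$ and $\delta$.

Section \ref{sec:model} recalls the model. Section \ref{sec:main} states the
theorem, and Section \ref{subsec:proof} contains its entire proof. Section
\ref{subsec:uniform} gives the learner that does not know $\epsilon$ and
$\delta$.

\noindent\textbf{Preliminaries:}
We write $[n]=\{1,\dots,n\}$. Logarithms are natural; base $2$ would only
enlarge \eqref{eq:HPS}. A POVM is a finite family of positive operators
summing to the identity, and it is \textit{sharp} if they are projections.
An \textit{observable} is a self-adjoint operator with finite spectrum.
Finitely many commuting observables split the space into orthogonal joint
eigenspaces, so an inequality between functions of them can be checked on
eigenvalues. By $X^{(i)}$ we mean $X$ acting on the $i$th factor of a tensor
product. AM--GM refers to $u^pv^{1-p}\le pu+(1-p)v$ for $u,v>0$ and
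$p\in[0,1]$.

\section{The Quantum Learning Model}\label{sec:model}
We use the model of \cite{HPS21}. Fix finite sets $\mathcal{X}$ and $\cY$,
density operators $\rho_x$, $x\in\mathcal{X}$, on a Hilbert space $H_X$, and
a loss function $\ell:\cY\times\cY\to[0,1]$. A sample is
$\rho_x\otimes\proj{y}$, with $(x,y)$ drawn from an unknown distribution
$D$. Thus $n$ independent samples are in the state $\rho_{XY}^{\otimes n}$,
where
\[
\rho_{XY}=\sum_{x,y}D(x,y)\,\rho_x\otimes\proj{y}.
\]
For an observable $X$ on one sample, put $\ev{X}=\tr\{X\rho_{XY}\}$.

A concept class $\cC=\{\cM_j:j\in\cJ\}$ is a finite set of predictors. As in
\cite[Sec.~III]{HPS21}, each predictor is a sharp POVM
$\cM_j=\{M^j_{\hat y}:\hat y\in\cY\}$ on $H_X$. Its risk is
\[
L_D(\cM_j)=\sum_{x,y,\hat y}D(x,y)\,\ell(y,\hat y)\tr\{M^j_{\hat y}\rho_x\},
\]
and $\opt_\cC=\min_jL_D(\cM_j)$. Given $D$ and $\epsilon$, call $j$
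\textit{bad} if $L_D(\cM_j)>\opt_\cC+\epsilon$.

\begin{definition}[QPAC]
A learner on $n$ samples is a POVM $\cA_n=\{A_j:j\in\cJ\}$ on their joint
space. Its failure probability at accuracy $\epsilon$ is
\[
\err_\epsilon(\cA_n)=\sup_D\sum_{j\text{ bad}}
\tr\{A_j\rho_{XY}^{\otimes n}\}.
\]
For $\epsilon,\delta\in(0,1)$, the sample complexity
$n_\cC(\epsilon,\delta)$ is the least $n_0$ such that every $n\ge n_0$
admits a learner with $\err_\epsilon(\cA_n)\le\delta$.
\end{definition}

Here the learner may be tuned to $\epsilon$ and $\delta$, as it is in the
proof in \cite{HPS21}. Read literally, \cite[Definition 2]{HPS21} asks for
more, namely one sequence $\cA_n$ serving all $\epsilon$ and $\delta$.
Corollary \ref{cor:uniform} establishes \eqref{eq:HPS} in that sense too.

\section{Quantum PAC Learning Results}\label{sec:main}
The bound depends on which predictors can share a sample.

\begin{definition}[\cite{HPS21}]
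Two predictors are \textit{compatible} if every operator of one commutes
with every operator of the other. A \textit{compatibility partitioning} is a
list of distinct nonempty subclasses $\cC_1,\dots,\cC_m$ with union $\cC$,
each consisting of pairwise compatible predictors.
\end{definition}

The singletons are one such list, so the following bound is always finite.

\begin{theorem}\label{thm:main}
For every finite concept class $\cC$, every compatibility partitioning
$\cC_1,\dots,\cC_m$, and all $\epsilon,\delta\in(0,1)$,
\[
n_\cC(\epsilon,\delta)\le\sum_{r=1}^m
\Big\lceil\frac{2}{\epsilon^2}\log\frac{m|\cC_r|}{\delta}\Big\rceil .
\]
In particular, $n_\cC(\epsilon,\delta)\le N(\epsilon,\delta)$.
\end{theorem}

\begin{remark}
For $m=1$ we get
$\lceil\frac{2}{\epsilon^2}\log\frac{|\cC|}{\delta}\rceil$. This is the
value stated in \cite[Remark 1]{HPS21}, and it is smaller than what
\eqref{eq:HPS} gives.
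\end{remark}

\subsection{The learner and the proof of the theorem}\label{subsec:proof}
\noindent\textbf{The Learner:}
Rescale the loss to $[-1,1]$ and set
\[
X_j=\sum_{y,\hat y}\big(2\ell(y,\hat y)-1\big)\,M^j_{\hat y}\otimes\proj{y}.
\]
The projections in this sum add up to the identity, so $X_j$ is an
observable with spectrum in $[-1,1]$. Moreover, $\ev{X_j}=2L_D(\cM_j)-1$.

Give each predictor a set $T_j\subseteq[n]$ of $n_j\ge1$ samples, so that
incompatible predictors get disjoint sets. The averages
\[
\bar X_j=\frac1{n_j}\sum_{i\in T_j}X_j^{(i)}
\]
commute, since any two of them come from compatible predictors or act on
different samples. Hence Algorithm \ref{alg:QERM} is a learner $\cA_n$: its
operator $A_j$ projects onto the joint eigenspaces on which $j$ is returned.

\begin{algorithm}[h]
\caption{QERM \cite{HPS21}, in terms of observables}
\label{alg:QERM}
\DontPrintSemicolon
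\KwIn{$n$ samples and the sets $T_j$, $j\in\cJ$.}
Measure the observables $\bar X_j$, $j\in\cJ$, jointly.\;
\Return the first index with the smallest outcome.
\end{algorithm}

\noindent\textbf{The Failure Probability:}
Each predictor contributes one term, which depends only on its own number of
samples.

\begin{lem}\label{lem:main}
For every $\epsilon\in(0,1)$, Algorithm \ref{alg:QERM} satisfies
\[
\err_\epsilon(\cA_n)\le\sum_{j\in\cJ}(1-\epsilon^2)^{n_j/2}
\le\sum_{j\in\cJ}e^{-n_j\epsilon^2/2}.
\]
\end{lem}
\begin{IEEEproof}
Fix $D$ and let $*$ be the index of a predictor of least risk. We may assume
that some index is bad. Put $c=\sqrt{1-\epsilon^2}$ and
$q=\sqrt{(1+\epsilon)/(1-\epsilon)}>1$. For every real $\theta$,
\begin{equation}\label{eq:key}
\sum_{j\text{ bad}}A_j\le q^{n_*(\bar X_*-\theta)}
+\sum_{j\text{ bad}}q^{n_j(\theta-\bar X_j)}.
\end{equation}
Indeed, on a joint eigenspace where a bad $j$ is returned we have
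$\bar X_j\le\bar X_*$. So $\bar X_*\ge\theta$ or $\bar X_j\le\theta$ there,
and one term on the right is at least $1$. On the other eigenspaces the left
side is $0$.

Let $a=\ev{q^{X_*}}$ and $b=\max_{j\text{ bad}}\ev{q^{-X_j}}$, and choose
$\theta$ so that $aq^{-\theta}=bq^{\theta}=\sqrt{ab}$. Each term on the
right of \eqref{eq:key} is a tensor product over the samples. Taking the
trace against $\rho_{XY}^{\otimes n}$ therefore bounds the probability of
failure by
\[
(aq^{-\theta})^{n_*}+\sum_{j\text{ bad}}(bq^{\theta})^{n_j}
\le\sum_{j\in\cJ}\big(\sqrt{ab}\,\big)^{n_j}.
\]
It remains to show that $\sqrt{ab}\le c$. For $x\in[-1,1]$, AM--GM gives
\[
c\,q^x=(1+\epsilon)^{\frac{1+x}2}(1-\epsilon)^{\frac{1-x}2}\le1+\epsilon x.
\]
Apply this to $X_*$ and to $-X_j$, where the bad index $j$ attains $b$.
Since $\ev{X_j}-\ev{X_*}>2\epsilon$, a second use of AM--GM yields
\[
\sqrt{ab}\le\frac{a+b}2
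\le\frac{2+\epsilon\ev{X_*}-\epsilon\ev{X_j}}{2c}
\le\frac{1-\epsilon^2}{c}=c.
\]
The last inequality of the lemma is $1-t\le e^{-t}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Reserve a separate batch of
$\lceil\frac2{\epsilon^2}\log\frac{m|\cC_r|}\delta\rceil$ samples for each
$\cC_r$, and ignore any samples left over. Let $T_j$ be the batch of one
subclass containing $\cM_j$. By Lemma \ref{lem:main}, the failure
probability is at most $\sum_r|\cC_r|\cdot\frac{\delta}{m|\cC_r|}=\delta$.
\end{IEEEproof}

\subsection{One learner for all accuracies and confidences}
\label{subsec:uniform}
The batch sizes above depend on $\epsilon$ and $\delta$, and so may the best
partitioning in \eqref{eq:HPS}. The room between the constants $2$ and $8$
is enough to remove both dependencies.

\begin{corollary}\label{cor:uniform}
For every finite concept class there is one sequence of learners $\cA_n$
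such that $\err_\epsilon(\cA_n)\le\delta$ for all $\epsilon,\delta\in(0,1)$
and all $n\ge N(\epsilon,\delta)$.
\end{corollary}
\begin{IEEEproof}
Fix two compatibility partitionings. The first has the least possible number
$k$ of subclasses. The second, $\cC_1,\dots,\cC_m$, minimizes $w=\sum_rw_r$,
where $w_r=\log(2m|\cC_r|)$. Then
\[
N(\epsilon,\delta)\ge\frac8{\epsilon^2}\Big(w+k\log\frac1\delta\Big).
\]
Given $n$, form disjoint batches of $\lfloor n/(2k)\rfloor$ samples for each
subclass of the first partitioning and $\lfloor nw_r/(2w)\rfloor$ samples for
each $\cC_r$. Let $T_j$ be a largest batch whose subclass contains $\cM_j$,
and run Algorithm \ref{alg:QERM}. If some $T_j$ is empty, return a fixed
index instead. This defines $\cA_n$ without reference to $\epsilon$ or
$\delta$.

If $n\ge N(\epsilon,\delta)$ and $\cM_j\in\cC_r$, then
\[
n_j+1\ge\frac4{\epsilon^2}\max\Big\{\log\frac1\delta,\,w_r\Big\}
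\ge\frac2{\epsilon^2}\log\frac{2m|\cC_r|}{\delta}.
\]
As $w_r\ge\log2$, no $T_j$ is empty. Lemma \ref{lem:main} now gives
$\err_\epsilon(\cA_n)\le e^{\epsilon^2/2}\,\delta/2<\delta$.
\end{IEEEproof}

\section{Conclusion}
We proved the sample complexity bound of \cite{HPS21}, with a smaller
constant, from one operator inequality and AM--GM. Compatibility enters only
to make the empirical losses commute. Because the resulting error bound
charges each predictor separately, it also yields a learner that meets the
original bound for every accuracy and confidence at once.

\end{document}
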